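\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ltar}{\lambda_{\rm tar}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{Exact Convergence Rates and Global Recovery for\\ Iterative Thresholding Pursuit with $\ell_{1-2}$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse recovery with the $\ell_{1-2}$ penalty leads to a nonconvex least-squares problem. Wu, Dong and Yin proved that their iterative thresholding pursuit method with continuation (ITP-C) converges to a critical point of this problem and has a local oracle property. We determine the exact order of convergence. For arbitrary data, the distance to the limit either decays geometrically, or is of exact order $k^{-1}$, or is of exact order $k^{-1/2}$. Both slow rates occur, but for given data they are confined to finitely many regularization parameters. We also give a null space condition that is necessary and sufficient for stable recovery of all $s$-sparse signals from all starting points. Under this condition, suitably slow continuation reduces the recovery error bound geometrically from the first iteration. The condition follows from a bound on $\delta_{2s}$ that tends to the optimal value $1/\sqrt2$ as $s$ grows. Finally, we prove an oracle error bound that requires no closeness of an iterate to the signal.
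\end{abstract}

\section{Introduction}

In compressed sensing one observes
\begin{equation}\label{eq:obs}
b=Ax^*+\epsilon ,
\end{equation}
where $A\in\R^{m\times n}$ is known and $\epsilon$ is noise, and one seeks the $s$-sparse vector $x^*$. Convex $\ell_1$ methods for this task are well understood. Their success is characterized by the null space property \cite{FR}, it is guaranteed by the sharp restricted isometry condition $\delta_{2s}<1/\sqrt2$ \cite{CZ}, and iterative soft thresholding converges linearly \cite{LP}. They are biased on large coefficients, however, and a popular nonconvex alternative \cite{YLHX} is
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\ F_\lambda(x):=\tfrac12\|Ax-b\|_2^2+\lambda\,(\|x\|_1-\|x\|_2).
\end{equation}

Lou and Yan \cite{LY} computed the proximal mapping of this penalty. Hu, Wang and Yang \cite{HWY} combined it with a decreasing sequence of parameters, obtaining the method ITAC. Wu, Dong and Yin \cite{WDY} added a safeguarded least-squares refit on the current support and called the result ITP-C. Their main theorem states that, if the objective is coercive, the iterates have finite length and converge to a critical point. They also obtain an oracle error bound when an iterate is already close to $x^*$ and the refit is accepted. These results give no rate, and they do not say when the limit is close to $x^*$.

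Upper bounds on rates usually come from a Kurdyka--\L{}ojasiewicz (K\L{}) exponent \cite{AB}. The exponent is $1/2$ for many piecewise quadratic models \cite{LP}, but \eqref{eq:model} is not piecewise quadratic. The closest results concern problems on spheres and balls, where the exponent $3/4$ was found by Gao, Liu, Chen and Yuan \cite{GLCY} and by Jiang and Li \cite{JL}; see \cite{WX} for general quadrics. Chen, Pan and Qi \cite{CPQ} treated piecewise linear-quadratic functions on the sphere cell by cell, and found the exponents $0$, $1/2$, $2/3$ and $3/4$ on the cells. An exponent bounds the error of a sequence only from above.

Concerning recovery, null space and restricted isometry conditions for \emph{global} $\ell_{1-2}$ minimizers are given in \cite{YLHX,GWC,TW,GCN}. Hu, Wang and Yang \cite{HWY} bound the error of all points with $F_\lambda(x)\le F_\lambda(x^*)$ under a restricted eigenvalue condition. They also give sufficient restricted isometry conditions for ITAC and for a truncated iteration. The latter takes $s$ as an input and requires $\delta_{3s}<(\sqrt5-1)/2$. Error bounds for all critical points are known for a class of separable penalties from the work of Loh and Wainwright \cite{LW}.

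In this paper we strengthen the convergence theorem of \cite{WDY} to a classification of all runs. With $\bar x$ the limit and $F$ the target objective, Theorem~\ref{thm:rate} shows that the pair $(\|x^k-\bar x\|_2,\ F(x^k)-F(\bar x))$ either decays geometrically or has exact order
\[
(k^{-1},\,k^{-3})\qquad\text{or}\qquad(k^{-1/2},\,k^{-2}).
\]
We assume neither nondegeneracy of the limit nor stabilization of the support. Both slow cases occur, and Theorem~\ref{thm:generic} excludes them for all but finitely many parameters. Our local estimates are a counterpart for \eqref{eq:model} of those in \cite{GLCY,CPQ}. To obtain two-sided bounds we follow the ratios of the objective gap to powers of the distance, an idea that goes back to Kurdyka, Mostowski and Parusi\'nski \cite{KMP} for analytic gradient flows.

We then locate the limit. Theorem~\ref{thm:nsp} shows that ITP-C stably recovers all $s$-sparse signals from all starting points if and only if
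\[
\|y_S\|_1<\|y_{S^c}\|_1-\|y_{S^c}\|_2\qquad\text{for all }y\in\ker A\setminus\{0\},\ |S|\le s .
\]
Under this condition alone, Theorem~\ref{thm:track} gives a nonasymptotic geometric error bound, in the spirit of the $\ell_1$ homotopy analysis of Xiao and Zhang \cite{XZ}. Theorem~\ref{thm:oracle} gives a global oracle bound with an explicit iteration count.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:alg} recalls ITP-C. The theorems are proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} exhibits the two slow rates, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|=\|\cdot\|_2$, $f(x)=\frac12\|Ax-b\|^2$ and $R(x)=\|x\|_1-\|x\|$. The subvector $x_T$ is identified with its extension by zero, $A_T$ is the corresponding column submatrix, and $\dagger$ denotes the pseudoinverse. The notation $a\lesssim a'$ means $a\le Ca'$ for all large $k$, or for all $x$ near a reference point, with $C$ independent of $k$ or $x$. We write $a\asymp a'$ if $a\lesssim a'\lesssim a$.

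The penalty $R$ is nonnegative and vanishes exactly on vectors with at most one nonzero entry. It is nondecreasing in each $|x_i|$, and $|R(x)-R(x')|\le\|x-x'\|_1$. With $\partial$ the limiting subdifferential, $\partial F_\lambda=\nabla f+\lambda\partial R$, and $\partial R(x)=\partial\|\cdot\|_1(x)-x/\|x\|$ for $x\ne0$. For every $x$,
\begin{equation}\label{eq:sub}
\|\zeta\|_\infty\le1\quad\text{and}\quad\langle\zeta,x\rangle=R(x)\qquad(\zeta\in\partial R(x)).
\end{equation}

\begin{lemma}[\cite{LY}]\label{lem:prox}
Let $\mathcal S_\tau$ be soft thresholding at level $\tau>0$. A minimizer of $\frac12\|x-z\|^2+\tau R(x)$ is
\[
\mathcal T_\tau(z)=\begin{cases}(1+\tau/\|\mathcal S_\tau(z)\|)\,\mathcal S_\tau(z),&\|z\|_\infty>\tau,\\ z_je_j,&\|z\|_\infty\le\tau,\end{cases}
\]
where $j$ is the first index with $|z_j|=\|z\|_\infty$.
\end{lemma}

\begin{definition}
A continuous function $F$ has \emph{K\L{} exponent} $\theta$ at a critical point $\bar x$ if $(F(x)-F(\bar x))^\theta\lesssim\dist(0,\partial F(x))$ for all $x$ near $\bar x$ with $F(x)>F(\bar x)$.
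\end{definition}

We use the standard rate estimates of \cite{AB} in the following form.

\begin{lemma}\label{lem:AB}
Let $x^k\to\bar x$, let $d_k$ be the length of $x^k-x^{k-1}$ in a fixed norm, and let $0<\Delta_k\to0$. Suppose that $\frac12d_k^2\le\Delta_{k-1}-\Delta_k$ and $\Delta_k^\theta\lesssim d_k$ for large $k$, where $\theta\in[\frac12,1)$. Then $\|x^k-\bar x\|\lesssim\Delta_k^{1-\theta}$. Moreover, $\Delta_k$ decays geometrically if $\theta=\frac12$, and $\Delta_k\lesssim k^{-1/(2\theta-1)}$ otherwise.
\end{lemma}

\begin{proof}
By concavity, $\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta}\gtrsim d_{j+1}^2/d_j$. Hence $2d_{j+1}\le d_j+C(\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta})$. Summing over $j>k$ and using $d_{k+1}\le\sqrt{2\Delta_k}$ gives the first claim. Next, $\Delta_{k-1}-\Delta_k\gtrsim\Delta_k^{2\theta}$, which settles the case $\theta=\frac12$. For $\theta>\frac12$ we have $\Delta_k^{1-2\theta}-\Delta_{k-1}^{1-2\theta}\gtrsim1$. This is clear if $\Delta_k\le\Delta_{k-1}/2$, and otherwise it follows from the mean value theorem. Summation finishes the proof.
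\end{proof}

\begin{definition}
For $K\le n$, the \emph{restricted isometry constant} $\delta_K$ is the least $\delta$ such that $\bigl|\|Ax\|^2-\|x\|^2\bigr|\le\delta\|x\|^2$ for all $K$-sparse $x$.
\end{definition}

\begin{lemma}[\cite{CZ}]\label{lem:CZ}
If $\|z\|_\infty\le\tau$ and $\|z\|_1\le s\tau$, then $z$ is a convex combination of $s$-sparse vectors $u$ with $\supp u\subseteq\supp z$ and $\|u\|_\infty\le\tau$.
\end{lemma}

\section{The ITP-C algorithm}\label{sec:alg}

Let $A\neq0$. Fix $v\in(0,1/\|A\|^2)$, $\gamma\in(0,1)$, $\lambda_0\ge\ltar>0$ and a starting point $x^0$. Put $\lambda_k=\max\{\gamma^k\lambda_0,\ltar\}$ and $F=F_{\ltar}$. Iteration $k$ of ITP-C \cite{WDY} consists of three steps.
\begin{enumerate}
\item \emph{Thresholding.} Set $h^{k+1}=\mathcal T_{v\lambda_k}(x^k-v\nabla f(x^k))$ and $T^{k+1}=\supp h^{k+1}$.
\item \emph{Pursuit.} If $|T^{k+1}|<m$, let $x_p^{k+1}=A_{T^{k+1}}^\dagger b$, extended by zero. Otherwise let $x_p^{k+1}=h^{k+1}$.
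\item \emph{Descent check.} Set $x^{k+1}=x_p^{k+1}$ if $F_{\lambda_k}(x_p^{k+1})<F_{\lambda_k}(h^{k+1})$, and $x^{k+1}=h^{k+1}$ otherwise.
\end{enumerate}
A \emph{run} is the infinite sequence produced by one choice of $x^0$ and of the parameters.

In \cite{WDY} the method starts at $x^0=0$. The coordinates belonging to zero columns of $A$ then stay zero and can be deleted. We therefore assume that $A$ has no zero column, and we allow any $x^0$. For $x^0=0$ this places no restriction on the data. By compactness of the unit sphere there is $c_A>0$ with
\begin{equation}\label{eq:coer}
\|Ax\|+R(x)\ge c_A\|x\|\qquad(x\in\R^n),
\end{equation}
so every $F_\lambda$ is coercive.

Let $W=v^{-1}I-A^\top A\succ0$ and $\|y\|_W^2=y^\top Wy$. By Lemma~\ref{lem:prox}, $h^{k+1}$ minimizes $F_{\lambda_k}(x)+\frac12\|x-x^k\|_W^2$. Consequently
\begin{equation}\label{eq:step}
\begin{gathered}
F_{\lambda_k}(x^{k+1})\le F_{\lambda_k}(h^{k+1})\le F_{\lambda_k}(x^k)-\tfrac12\|h^{k+1}-x^k\|_W^2,\\
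\xi^{k+1}:=W(x^k-h^{k+1})\in\partial F_{\lambda_k}(h^{k+1}).
\end{gathered}
\end{equation}
Our starting point is the main theorem of \cite{WDY}. We recall its proof, which does not depend on $x^0$.

\begin{proposition}[\cite{WDY}]\label{prop:WDY}
In every run, $x^k=h^k$ for all large $k$, and $x^k$ converges to a critical point $\bar x$ of $F$.
\end{proposition}

\begin{proof}
Once $\lambda_k=\ltar$, the values $F(x^k)$ are nonincreasing and drop strictly at each accepted pursuit step. The accepted candidates lie in a finite set, so there are finitely many such steps. The rest of the sequence is bounded, and by \eqref{eq:step} it satisfies the sufficient decrease and relative error conditions. For a continuous semialgebraic function, such a sequence has finite length and converges to a critical point \cite[Theorem~2.9]{ABS}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Local estimates and the K\L{} exponent}

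Fix $\lambda>0$ and a critical point $\bar x\ne0$ of $F_\lambda$, and put $\mu=\lambda/\|\bar x\|$. By \eqref{eq:sub} and \eqref{eq:coer},
\begin{equation}\label{eq:pos}
\langle A\bar x,b\rangle=\|A\bar x\|^2+\lambda R(\bar x)>0 .
\end{equation}
Let $\sigma\in\{0,\pm1\}^n$ agree with $\sign\bar x$ on $\supp\bar x$. Put $T=\supp\sigma$ and
\[
\Psi_\sigma(x)=\tfrac12\|A_Tx-b\|^2+\lambda\sigma^\top x-\lambda\|x\|\quad(x\in\R^T),\qquad M=A_T^\top A_T-\mu I .
\]
For every $x$ near $\bar x$ the vector $\sigma=\sign x$ is of this kind, and
\begin{equation}\label{eq:restrict}
F_\lambda(x)-F_\lambda(\bar x)=\Psi_\sigma(x)-\Psi_\sigma(\bar x),\qquad \xi_T=\nabla\Psi_\sigma(x)\quad(\xi\in\partial F_\lambda(x)).
\end{equation}

\begin{definition}
We call $\sigma$ a \emph{critical face} at $\bar x$ if $\nabla\Psi_\sigma(\bar x)=0$, that is, $M\bar x=A_T^\top b-\lambda\sigma$. If $\bar x\in\range M$, put
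\[
w=M^\dagger\bar x,\qquad\chi=\|\bar x\|^2/\mu+w^\top\bar x .
\]
A critical face is \emph{cubic} if $\bar x\in\range M$ and $\chi=0$. It is \emph{quartic} if $\bar x\in\range M$, $\chi\ne0$ and $M$ is singular. Otherwise it is \emph{regular}.
\end{definition}

\begin{lemma}\label{lem:face}
Let $\sigma$ be a critical face at $\bar x$. For $x\in\R^T$ near $\bar x$, put
\[
y=x-\bar x,\quad r=\|y\|,\quad p=\mu-\lambda/\|x\|,\quad g=\nabla\Psi_\sigma(x),\quad\Delta=\Psi_\sigma(x)-\Psi_\sigma(\bar x).
\]
Then $|p|\lesssim r$ and
\begin{equation}\label{eq:all}
|\langle g,y\rangle-2\Delta|\le\tfrac12|p|r^2,\qquad|\Delta|\lesssim\|g\|^2+p^2,\qquad|\Delta|\lesssim\|g\|^2+r^3 .
\end{equation}
In addition:
\begin{itemize}
\item[(i)] if $\sigma$ is regular, then $|p|\lesssim\|g\|$;
\item[(ii)] if $\sigma$ is quartic, then $|p|\lesssim\|g\|+r^2$ and $r^3\lesssim\|g\|$;
\item[(iii)] if $\sigma$ is cubic, then $r^2\lesssim\|g\|$.
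\end{itemize}
\end{lemma}

\begin{proof}
We have $p\|x\|=\mu(\|x\|-\|\bar x\|)$, so $|p|\lesssim r$. Up to a constant, $-\lambda\|x\|$ equals $\frac\mu2(\|x\|-\|\bar x\|)^2-\frac\mu2\|x\|^2$. Since $\nabla\Psi_\sigma(\bar x)=0$, this gives
\begin{equation}\label{eq:normal}
\Delta=\tfrac12y^\top My+\tfrac\mu2(\|x\|-\|\bar x\|)^2,\qquad g=My+px .
\end{equation}
Hence $\langle g,y\rangle-2\Delta=p(\|x\|\|\bar x\|-\langle x,\bar x\rangle)$, and the last factor lies in $[0,r^2/2]$. This is the first estimate in \eqref{eq:all}.

Every symmetric matrix $H$ satisfies $|y^\top Hy|\le\|H^\dagger\|\,\|Hy\|^2$. Taking $H=M$ in \eqref{eq:normal} gives the second estimate. Taking $H=\nabla^2\Psi_\sigma(\bar x)$ gives the third, because $g=Hy+O(r^2)$ and $\Delta=\frac12y^\top Hy+O(r^3)$.

Let $P$ be the orthogonal projector onto $\ker M$. By \eqref{eq:normal}, $Pg=pPx$. If $\bar x\notin\range M$, then $P\bar x\neq0$ and (i) follows. From now on let $\bar x=Mw$. Squaring $\|x\|=\|\bar x\|/(1-p/\mu)$ gives
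\[
2\bar x^\top y+r^2=\|\bar x\|^2\bigl(2p/\mu+3p^2/\mu^2\bigr)+O(r^3).
\]
Since $w^\top g=\bar x^\top y+p\,w^\top\bar x+p\,w^\top y$, we obtain
\begin{equation}\label{eq:key}
w^\top g=\chi p-\frac{r^2}2+\frac{3\|\bar x\|^2}{2\mu^2}\,p^2+p\,w^\top y+O(r^3).
\end{equation}

Suppose that $\chi\ne0$. Then $|p|\lesssim\|g\|+r^2$ by \eqref{eq:key}, and so $\|My\|\lesssim\|g\|+r^2$. If $M$ is invertible, this yields $r\lesssim\|g\|$, which completes (i). For (ii) it remains to consider points with $\|g\|\le r^3$. There $p=O(r^2)$, so \eqref{eq:key} gives $\chi p=r^2/2+O(r^3)$. Also $My=O(r^2)$, so $\|Py\|\ge r/2$. Thus $\|g\|\ge|p|\,\|Py\|\gtrsim r^3$.

Finally suppose that $\chi=0$. It suffices to consider points with $\|g\|\le r^2$. There $My=-p\bar x+O(r^2)$, so $y=Py-pw+O(r^2)$. Since $Pw=0$, substitution in \eqref{eq:key} gives
\[
\begin{gathered}
r^2=\|Py\|^2+p^2\|w\|^2+O(r^3),\\
-w^\top g=\tfrac12\|Py\|^2+\tfrac32\bigl(\|w\|^2-\|\bar x\|^2/\mu^2\bigr)p^2+O(r^3).
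\end{gathered}
\]
From $w^\top\bar x=-\|\bar x\|^2/\mu$ we get $\|w\|\ge\|\bar x\|/\mu$, with equality only if $w=-\bar x/\mu$. In that case $Mw=\bar x$ would give $A\bar x=0$, contrary to \eqref{eq:pos}. The coefficient of $p^2$ is therefore positive, and $\|g\|\gtrsim r^2$.
\end{proof}

\begin{proposition}\label{prop:KL}
The function $F_\lambda$ has K\L{} exponent $3/4$ at every critical point $\bar x$. It has exponent $2/3$ if $\bar x\ne0$ has no quartic face. It has exponent $1/2$ if $\bar x=0$ or if all critical faces at $\bar x$ are regular.
\end{proposition}

\begin{proof}
Let $\bar x\ne0$ and apply \eqref{eq:restrict} to each of the finitely many sign vectors. If $\sigma$ is not critical, then $\|\nabla\Psi_\sigma\|$ is bounded away from zero near $\bar x$. On regular, cubic and quartic faces, Lemma~\ref{lem:face} bounds $|\Delta|$ by a multiple of $\|g\|^2$, $\|g\|^{3/2}$ and $\|g\|^{4/3}$, respectively.

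Now let $\bar x=0$, $\Delta=F_\lambda(x)-F_\lambda(0)\in(0,1]$ and $\xi\in\partial F_\lambda(x)$. By \eqref{eq:sub}, $\langle\xi,x\rangle=\Delta+\frac12\|Ax\|^2$. Since $\lambda R(x)\le\Delta+\|b\|\|Ax\|$, inequality \eqref{eq:coer} gives $\|x\|^2\lesssim\Delta+\|Ax\|^2\lesssim\|\xi\|\|x\|$. Hence $\Delta\le\|\xi\|\|x\|\lesssim\|\xi\|^2$.
\end{proof}

\subsection{Exact convergence rates}

Proposition~\ref{prop:KL} and Lemma~\ref{lem:AB} already give the upper bound $O(k^{-1/2})$. The remaining information in Lemma~\ref{lem:face} determines the order of every run that does not converge linearly.

\begin{theorem}\label{thm:rate}
Every run of ITP-C converges to a critical point $\bar x$ of $F$, and exactly one of the following holds:
\begin{itemize}
\item[(a)] $\|x^k-\bar x\|$ and $F(x^k)-F(\bar x)$ are $O(q^k)$ for some $q\in(0,1)$;
\item[(b)] $\|x^k-\bar x\|\asymp k^{-1}$ and $F(x^k)-F(\bar x)\asymp k^{-3}$;
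\item[(c)] $\|x^k-\bar x\|\asymp k^{-1/2}$ and $F(x^k)-F(\bar x)\asymp k^{-2}$.
\end{itemize}
The constants may depend on the run. In case (b), $\bar x$ is nonzero and has a cubic face. In case (c), it is nonzero and has a quartic face.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:WDY} we may take $k$ so large that $\lambda_{k-1}=\ltar$ and $x^k=h^k$. Put
\[
\Delta_k=F(x^k)-F(\bar x),\qquad r_k=\|x^k-\bar x\|_W,\qquad d_k=\|x^k-x^{k-1}\|_W .
\]
By \eqref{eq:step}, $\Delta_k$ decreases to zero and
\begin{equation}\label{eq:dec}
\tfrac12d_k^2\le\Delta_{k-1}-\Delta_k,\qquad\|\xi^k\|\lesssim d_k .
\end{equation}
If some $\Delta_k$ vanishes, the sequence is eventually constant. Otherwise $\Delta_k>0$ and $r_k>0$. If $\bar x=0$, then (a) follows from Proposition~\ref{prop:KL} and Lemma~\ref{lem:AB}. So let $\bar x\ne0$.

\emph{Step 1: estimates along the run.} Since $\xi^k\to0$, \eqref{eq:restrict} shows that $\sign x^k$ is a critical face for all large $k$. The face may vary with $k$, but there are finitely many, so Lemma~\ref{lem:face} applies at $x^k$ with uniform constants and with $\|g\|\lesssim d_k$. Write $p_k$ for the value of $p$ at $x^k$.

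The last estimate in \eqref{eq:all} and \eqref{eq:dec} give $\Delta_k\lesssim\Delta_{k-1}-\Delta_k+r_k^3$. Thus, for some $\omega\in(0,1)$,
\begin{equation}\label{eq:rec}
\Delta_k\le\omega\Delta_{k-1}+Cr_k^3 .
\end{equation}
The definition of $\xi^k$ gives $r_{k-1}^2-r_k^2=2\langle\xi^k,x^k-\bar x\rangle+d_k^2$. By the first estimate in \eqref{eq:all},
\begin{equation}\label{eq:rad}
|r_{k-1}^2-r_k^2|\lesssim\Delta_{k-1}+|p_k|r_k^2 .
\end{equation}
Finally, there are $c_1,C_1>0$ such that every large $k$ satisfies at least one of
\begin{align}
&\Delta_{k-1}-\Delta_k\ge c_1r_k^4,\label{eq:steep}\\
&|p_k|\le C_1r_k^2\quad\text{and}\quad\Delta_k\le C_1r_k^4 .\label{eq:flat}
\end{align}
Indeed, \eqref{eq:steep} holds if the face is cubic or if $\|g\|\ge\|x^k-\bar x\|^2$. Otherwise parts (i) and (ii) of Lemma~\ref{lem:face} and the second estimate in \eqref{eq:all} give \eqref{eq:flat}.

\emph{Step 2: the ratio $\Delta_k/r_k^2$.} If $\liminf\Delta_k/r_k^2>0$, then $r_k^3=o(\Delta_k)$, and \eqref{eq:rec} gives (a). Assume from now on that this lower limit is zero.

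Choose $\eta\in(0,\frac12)$ with $\omega':=\omega(1-\sqrt{2\eta})^{-3}<1$. Whenever $\Delta_{k-1}\le\eta r_{k-1}^2$, we have $r_k\ge r_{k-1}-d_k\ge(1-\sqrt{2\eta})r_{k-1}$, and \eqref{eq:rec} yields
\[
\frac{\Delta_k}{r_k^j}\le\omega'\,\frac{\Delta_{k-1}}{r_{k-1}^j}+Cr_k^{3-j},\qquad j=2,3 .
\]
Start at an index where $\Delta_k\le\eta r_k^2$ and beyond which $Cr_k\le(1-\omega')\eta$. The case $j=2$ shows that $\Delta_k\le\eta r_k^2$ persists. The case $j=3$ then gives $\Delta_k\lesssim r_k^3$.

It follows that $d_k\lesssim r_{k-1}^{3/2}$, so $r_k/r_{k-1}\to1$. Now \eqref{eq:rad} and $|p_k|\lesssim r_k$ give $|r_{k-1}-r_k|\lesssim r_k^2$. Therefore $1/r_k$ has bounded increments, and for some $C_2>0$,
\begin{equation}\label{eq:slow}
r_k\gtrsim k^{-1},\qquad(r_{k-1}/r_k)^j\le1+C_2\min\{r_{k-1},r_k\}\quad(j=3,4).
\end{equation}

\emph{Step 3: the ratio $U_k=\Delta_k/r_k^3$.} Suppose that $\liminf U_k>0$. Then $\Delta_k\asymp r_k^3$, and \eqref{eq:flat} fails for all large $k$. By the last paragraph of Step~1, this forces $d_k\gtrsim r_k^2\asymp\Delta_k^{2/3}$. Lemma~\ref{lem:AB} gives $\Delta_k\lesssim k^{-3}$, and \eqref{eq:slow} gives the matching lower bound. This is case (b).

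Suppose instead that $\liminf U_k=0$, and put $V_k=\Delta_k/r_k^4$. If \eqref{eq:steep} holds, then \eqref{eq:slow} gives
\[
U_k\le U_{k-1}+(C_2U_{k-1}-c_1)r_k,\qquad V_k\le V_{k-1}+C_2U_{k-1}-c_1 .
\]
If \eqref{eq:flat} holds, then $U_k\le C_1r_k$ and $V_k\le C_1$. Start at an index where $U_k\le c_1/C_2$ and beyond which $C_1r_k\le c_1/C_2$. By induction, $U_k\le c_1/C_2$ and $V_k\le\max\{V_{k-1},C_1\}$ from then on. Thus $\Delta_k\lesssim r_k^4$. Lemma~\ref{lem:AB} with $\theta=3/4$ supplies the reverse inequality and the upper rate:
\[
r_k^4\asymp\Delta_k\lesssim k^{-2}.
\]

\emph{Step 4: the lower bound in the last case.} Dividing \eqref{eq:rad} by $r_k^2r_{k-1}^2$ gives
\[
r_k^{-2}-r_{k-1}^{-2}\lesssim1+|p_k|/r_k^2 .
\]
Under \eqref{eq:flat} the right side is bounded. Under \eqref{eq:steep},
\[
\frac{|p_k|}{r_k^2}\lesssim\frac1{r_k}\lesssim\frac{\Delta_{k-1}-\Delta_k}{r_k^5}\lesssim\frac{\Delta_{k-1}-\Delta_k}{\Delta_{k-1}^{5/4}}\le4\bigl(\Delta_k^{-1/4}-\Delta_{k-1}^{-1/4}\bigr).
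\]
The last difference is nonnegative for every large $k$. Summation therefore yields
\[
r_k^{-2}\lesssim k+\Delta_k^{-1/4}\lesssim k+r_k^{-1}.
\]
Since $r_k\to0$, we conclude that $r_k\gtrsim k^{-1/2}$. This is case (c).

It remains to prove the assertions about faces. Without a quartic face, the exponent $2/3$ gives $\Delta_k\lesssim k^{-3}$, which excludes (c). Without a cubic face, Lemma~\ref{lem:face} gives $\Delta_k\lesssim d_k^2+r_k^4$. In case (b) we have $r_k^4=o(\Delta_k)$, so $\Delta_k\lesssim d_k^2$ and $\Delta_k$ would decay geometrically, a contradiction.
\end{proof}

\subsection{Linear convergence for all but finitely many parameters}

The next result shows that the slow cases are exceptional for every choice of data. No perturbation of $A$ or $b$ is involved.

\begin{theorem}\label{thm:generic}
For each pair $(A,b)$ there is a finite set $\Lambda\subset(0,\infty)$ with the following property. If $\ltar\notin\Lambda$, then $F$ has K\L{} exponent $1/2$ at all critical points, and every run of ITP-C is in case (a) of Theorem~\ref{thm:rate}.
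\end{theorem}

\begin{proof}
It suffices to show that a fixed sign vector $\sigma$ is a nonregular critical face for only finitely many $\lambda$. Put $Q=A_T^\top A_T$ and $c=A_T^\top b$. By \eqref{eq:pos} we may assume $c\ne0$. On a nonregular face, $\bar x=M^\dagger(c-\lambda\sigma)$ with $M=Q-\mu I$. With $P$ the projector onto $\ker M$, we have
\[
P(c-\lambda\sigma)=0,\qquad\mu^2\|M^\dagger(c-\lambda\sigma)\|^2=\lambda^2 .
\]
For fixed $\mu>0$ these are polynomial equations in $\lambda$ that do not both hold at $\lambda=0$. So each $\mu$ accounts for finitely many $\lambda$, and we may discard the eigenvalues of $Q$.

For the other $\mu>0$, put $B_\mu=\mu(Q-\mu I)^{-1}$ and
\[
\phi(\mu,\lambda)=\|B_\mu(c-\lambda\sigma)\|^2-\lambda^2 .
\]
The face is now cubic, so $\phi=0$ and $\partial_\mu\phi=2\mu^2\chi=0$. Suppose that this system is solvable for infinitely many $\lambda$. Its solution set is semialgebraic and hence contains the graph of a $C^1$ function $\mu(\lambda)$ on an open interval. Differentiating $\phi(\mu(\lambda),\lambda)=0$ gives $\partial_\lambda\phi=0$ on this graph. Thus $\lambda$ is a double root of $\phi(\mu(\lambda),\cdot)$, a nonzero polynomial of degree at most two.

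The function $\mu(\lambda)$ takes infinitely many values. The discriminant of $\phi(\mu,\cdot)$ is rational in $\mu$, so it vanishes identically:
\[
\langle B_\mu c,B_\mu\sigma\rangle^2=\|B_\mu c\|^2\bigl(\|B_\mu\sigma\|^2-1\bigr).
\]
Equivalently, $B_\mu\sigma$ has distance one from the line $\R B_\mu c$. Write $\sigma=\sigma_0+\sigma_1$ with $\sigma_0\in\ker Q$ and $\sigma_1\in\range Q$. We have $B_\mu\sigma_0=-\sigma_0$, while $B_\mu\sigma_1$ and $B_\mu c$ lie in $\range Q$. Hence
\[
\|\sigma_0\|^2\le1\le\|\sigma_0\|^2+\|B_\mu\sigma_1\|^2 .
\]
Letting $\mu\downarrow0$ gives $\|\sigma_0\|=1$. But then $\phi(\mu,\lambda)=\|B_\mu(c-\lambda\sigma_1)\|^2$. This vanishes only if $c=\lambda\sigma_1$, which holds for at most one $\lambda$, a contradiction.
\end{proof}

\subsection{A necessary and sufficient condition for global recovery}

We now ask where the limit lies. Let $b$ be given by \eqref{eq:obs} with $x^*$ an $s$-sparse vector, $s\ge1$.

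\begin{definition}
The matrix $A$ has \emph{property $(N_s)$} if $\|y_S\|_1<R(y_{S^c})$ for all $y\in\ker A\setminus\{0\}$ and all $|S|\le s$. It has \emph{property $(N_s)$ with constants} $\alpha,\beta>0$ if
\begin{equation}\label{eq:robust}
R(y_{S^c})-\|y_S\|_1\ge\alpha\|y\|-\beta\|Ay\|\qquad(y\in\R^n,\ |S|\le s).
\end{equation}
\end{definition}

Taking $y=e_1$ and $S=\emptyset$ in \eqref{eq:robust} shows that $\alpha\le\beta\|Ae_1\|$.

\begin{lemma}\label{lem:mono}
Assume \eqref{eq:robust}. Let $x\in\R^n$, $y=x-x^*$, $\zeta\in\partial R(x)$ and $\xi=\nabla f(x)+\lambda\zeta$. Then
\begin{gather}
\alpha\|y\|-\beta\|Ay\|\le R(x)-R(x^*)\le\langle\zeta,y\rangle+2\|y\|,\label{eq:Rgap}\\
\langle\xi,y\rangle\ge\alpha\lambda\|y\|+\|Ay\|^2-(\|\epsilon\|+\beta\lambda)\|Ay\| .\label{eq:mono}
\end{gather}
In particular, if $\|\epsilon\|\le\beta\lambda$ and $\|\xi\|\le\alpha\lambda/2$, then
\begin{equation}\label{eq:near}
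\|y\|\le2\beta^2\lambda/\alpha,\qquad\|Ay\|\le2\beta\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\supp x^*$, so that $x_{S^c}=y_{S^c}$. We have
\[
R(x)\ge R(x_S)+R(x_{S^c})\ge R(x^*)-\|y_S\|_1+R(y_{S^c}),
\]
which gives the left inequality in \eqref{eq:Rgap}. By \eqref{eq:sub}, the right inequality says that $\langle\zeta,x^*\rangle\le R(x^*)+2\|y\|$. For $x=0$ this follows from $\|\zeta\|_\infty\le1$. For $x\neq0$ it follows from $\langle x/\|x\|,x^*\rangle\ge\|x\|-\|y\|\ge\|x^*\|-2\|y\|$.

For $x\ne0$ we have $\langle\zeta,y_{S^c}\rangle=\|x_{S^c}\|_1-\|x_{S^c}\|^2/\|x\|\ge R(y_{S^c})$, and for $x=0$ both ends vanish. Hence $\langle\zeta,y\rangle\ge R(y_{S^c})-\|y_S\|_1$. Together with $\langle\nabla f(x),y\rangle=\langle Ay-\epsilon,Ay\rangle$ and \eqref{eq:robust}, this proves \eqref{eq:mono}. Under the additional hypotheses, \eqref{eq:mono} gives $\frac12\alpha\lambda\|y\|+(\|Ay\|-\beta\lambda)^2\le\beta^2\lambda^2$, and \eqref{eq:near} follows.
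\end{proof}

\begin{theorem}\label{thm:nsp}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $A$ has property $(N_s)$.
\item[(ii)] Inequality \eqref{eq:robust} holds for some $\alpha,\beta>0$.
\item[(iii)] There is a constant $C$ such that, for every $s$-sparse $x^*$, every $\epsilon$ and every run of ITP-C, the limit satisfies $\|\bar x-x^*\|\le C(\ltar+\|\epsilon\|)^2/\ltar$.
\end{itemize}
Under (ii), every critical point $\bar x$ of $F_\lambda$ satisfies
\begin{equation}\label{eq:crit}
\|\bar x-x^*\|\le\frac{(\beta\lambda+\|\epsilon\|)^2}{4\alpha\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). The function $N(y)=\min_{|S|\le s}\{R(y_{S^c})-\|y_S\|_1\}$ is continuous and positively homogeneous. Choose $\alpha>0$ with $N>\alpha$ on the unit sphere of $\ker A$. On the compact set $\{\|y\|=1,\ N(y)\le\alpha\}$, the quantity $\|Ay\|$ is bounded away from zero. So (ii) holds for large $\beta$. Under (ii), inequality \eqref{eq:mono} with $\xi=0$ gives \eqref{eq:crit}, and (iii) follows from Proposition~\ref{prop:WDY}.

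Now suppose that (i) fails for a set $S$. We construct an $s$-sparse $x^*$, a vector $\bar x\notin\{0,x^*\}$ with support $T$, and $a\in\R^m$ such that
\begin{equation}\label{eq:trap}
A\bar x=Ax^*,\qquad A^\top a\in\partial R(\bar x),\qquad A_T\text{ is injective}.
\end{equation}
If some nonzero $y\in\ker A$ is $(s+1)$-sparse, choose $j\in\supp y$ and take $\bar x=y_je_j$, $x^*=\bar x-y$ and $a=0$.

Otherwise $R(y_{S^c})>0$ on $\ker A\setminus\{0\}$, and the ratio $\|y_S\|_1/R(y_{S^c})$ attains a maximum $\rho\ge1$ there, say at $\hat y$. Put
\[
\bar x=\hat y_{S^c},\qquad x^*=-\hat y_S,\qquad u=\bar x/\|\bar x\|,\qquad\sigma=\sign\hat y_S .
\]
The function $\Phi(y)=R(y_{S^c})-\sigma^\top y/\rho$ is nonnegative on $\ker A$ and vanishes at $\hat y$. The same holds for its convex majorant $\|y_{S^c}\|_1-u^\top y-\sigma^\top y/\rho$. This majorant therefore has a subgradient $A^\top a$ at $\hat y$. Since $\rho\ge1$, each of its subgradients at $\hat y$ belongs to $\partial\|\cdot\|_1(\bar x)-u=\partial R(\bar x)$.

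To check injectivity, let $y\in\ker A$ be supported in $T$. For small $t\ne0$,
\[
0\le\Phi(\hat y+ty)+\Phi(\hat y-ty)=2\|\bar x\|-\|\bar x+ty\|-\|\bar x-ty\| ,
\]
so $y$ is a multiple of $\bar x$. But $A\bar x=Ax^*\ne0$, because $x^*$ is nonzero and $s$-sparse. Thus $y=0$, and \eqref{eq:trap} is proved.

Fix $v$ and take $\lambda_0=\ltar=\lambda<\|\bar x\|/v$, $\epsilon=\lambda a$ and $x^0=\bar x$. Then $\nabla f(\bar x)=-\lambda A^\top a$, so $\bar x$ is critical and
\[
\mathcal S_{v\lambda}(\bar x-v\nabla f(\bar x))=(1-v\lambda/\|\bar x\|)\,\bar x .
\]
Hence $h^1=\bar x$. If $|T|<m$, the pursuit candidate is $\bar x+\lambda z$ with $z=A_T^\dagger a$. For small $\lambda$ it has the same signs as $\bar x$, and
\[
F(\bar x+\lambda z)-F(\bar x)\ge\tfrac12\lambda^2\bigl(\|Az\|^2-\lambda\|z\|^2/\|\bar x\|\bigr)\ge0 .
\]
Here we used $\|\bar x+\lambda z\|\le\|\bar x\|+(2\lambda\bar x^\top z+\lambda^2\|z\|^2)/(2\|\bar x\|)$ and the injectivity of $A_T$. The candidate is rejected, so the run stays at $\bar x$. Its error is a fixed positive number, whereas the bound in (iii) equals $C(1+\|a\|)^2\lambda$. Letting $\lambda\to0$ shows that (iii) fails.
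\end{proof}

Property $(N_s)$ can be verified by restricted isometry. The proof below combines Lemma~\ref{lem:CZ} with an inner product estimate from the proof of \cite[Theorem~6.13]{FR}. Related arguments for global minimizers appear in \cite{GCN}.

\begin{proposition}\label{prop:rip}
Let $\delta_{2s}\le\delta$ with $\delta\in(0,1)$, and put $\rho=\delta/\sqrt{1-\delta^2}$. If $\rho+\sqrt{\rho/s}<1$, then \eqref{eq:robust} holds with
\[
\alpha=\sqrt{s/2}\,\bigl(1-\rho-\sqrt{\rho/s}\bigr),\qquad\beta=\frac{\sqrt s}{\rho(1-\rho)\sqrt{1-\delta}} .
\]
\end{proposition}

\begin{proof}
By monotonicity and symmetry of $R$, we may let $S$ index the $s$ entries of largest magnitude of $y\ne0$. Put $a=\|y_S\|$ and $t=\|y_{S^c}\|_1/\sqrt s$. Then $\|y_{S^c}\|_\infty\le a/\sqrt s$. By Lemma~\ref{lem:CZ}, $y_{S^c}$ is a convex combination of $s$-sparse vectors $u$ supported in $S^c$ with $\|u\|\le\max\{a,t\}$.

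Write $\|Ay_S\|^2=(1+\nu)a^2$, where $|\nu|\le\delta$. The restriction of $(A^\top A-I)y_S$ to $S\cup\supp u$ has norm at most $\delta a$, and its restriction to $S$ has norm at least $|\nu|a$. Hence
\[
|\langle Ay_S,Au\rangle|\le\sqrt{\delta^2-\nu^2}\,a\|u\|\le\rho(1+\nu)\,a\|u\| ,
\]
where the last inequality amounts to $(\nu+\delta^2)^2\ge0$. Expanding $\|Ay_S\|^2=\langle Ay_S,Ay-Ay_{S^c}\rangle$ gives $a\le\rho\max\{a,t\}+\|Ay\|/\sqrt{1-\delta}$. Thus $a\le\rho t'$ with $t'=t+\beta\|Ay\|/\sqrt s$. It follows that $\|y_{S^c}\|^2\le at\le\rho t'^2$ and $\|y\|\le\sqrt2\,t'$. Finally,
\[
R(y_{S^c})-\|y_S\|_1\ge\sqrt s\,t-\sqrt\rho\,t'-\sqrt s\,\rho t'=\sqrt2\,\alpha t'-\beta\|Ay\| . \qedhere
\]
\end{proof}

\begin{remark}
The proposition allows $\delta=1/3$ for every $s$, $\delta=(\sqrt5-1)/2$ for $s\ge18$, and any $\delta<1/\sqrt2$ for large $s$. The constant $1/\sqrt2$ cannot be raised. Indeed, $(N_s)$ implies the $\ell_1$ null space property, and no larger bound on $\delta_{2s}$ guarantees that property for large $s$ \cite{CZ}. The restricted eigenvalue condition of \cite{HWY} also implies $(N_s)$, since it excludes nonzero kernel vectors with $\|y_{S^c}\|_1\le\|y_S\|_1+\|y\|$.
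\end{remark}

\subsection{Iteration bound and global oracle property}

Theorem~\ref{thm:nsp} concerns the limit. When the continuation is slow enough, the same condition controls every iterate. Put
\[
D=4+\frac4\alpha,\qquad\kappa=\frac{v\alpha^2}{8\beta^2}.
\]
Since $\alpha\le\beta\|A\|$, we have $\kappa<1/8$.

\begin{theorem}\label{thm:track}
Assume \eqref{eq:robust}. Let $x^0=0$, $\lambda_0\ge\|b\|/\beta$, $\ltar\ge\|\epsilon\|/\beta$ and $\gamma^3\ge1-\kappa/D$. Then
\[
\|x^k-x^*\|\le\frac{D\beta^2}{\alpha}\max\{\gamma^k\lambda_0,\ltar\}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
For $\lambda\ge\ltar$, put $\eta=\beta\lambda\ge\|\epsilon\|$ and
\[
E_\lambda(x)=2+\frac{F_\lambda(x)-\lambda R(x^*)}{\eta^2}.
\]
Let $y=x-x^*$ and $t=\|Ax-b\|$. By \eqref{eq:Rgap} and $\|Ay\|\le t+\eta$,
\begin{equation}\label{eq:E}
\eta^2E_\lambda(x)\ge\tfrac12t^2-\eta t+\eta^2+\alpha\lambda\|y\|\ge\tfrac12f(x)+\alpha\lambda\|y\| .
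\end{equation}
It therefore suffices to prove $E_{\lambda_k}(x^k)\le D$ for all $k$. This holds for $k=0$, because $E_{\lambda_0}(0)\le5/2$.

We first bound the effect of lowering the parameter. For $\tau\in[\gamma,1]$ we have $F_{\tau\lambda}=\tau F_\lambda+(1-\tau)f$, and $f\le2\eta^2E_\lambda$ by \eqref{eq:E}. Hence
\begin{equation}\label{eq:lower}
E_{\tau\lambda}\le2+\frac{(2-\tau)E_\lambda-2\tau}{\tau^2}\le\gamma^{-3}E_\lambda .
\end{equation}

Now assume $E_\lambda(x^k)\le D$ with $\lambda=\lambda_k$. Suppose that $\|\xi^{k+1}\|>\alpha\lambda/2$. Since $W\preceq v^{-1}I$, \eqref{eq:step} shows that $F_\lambda$ decreases by at least $\frac v2\|\xi^{k+1}\|^2$. Thus
\begin{equation}\label{eq:drop}
E_\lambda(x^{k+1})<E_\lambda(x^k)-\kappa .
\end{equation}
Suppose instead that $\|\xi^{k+1}\|\le\alpha\lambda/2$, and let $y=h^{k+1}-x^*$. Convexity of $f$, \eqref{eq:Rgap} and \eqref{eq:near} give
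\[
F_\lambda(h^{k+1})-\lambda R(x^*)\le\tfrac12\|\epsilon\|^2+\langle\xi^{k+1},y\rangle+2\lambda\|y\|\le\Bigl(\frac32+\frac4\alpha\Bigr)\eta^2 .
\]
So $E_\lambda(x^{k+1})\le D-\frac12$. In both cases $E_\lambda(x^{k+1})\le D-\kappa$. By \eqref{eq:lower}, $E_{\lambda_{k+1}}(x^{k+1})\le\gamma^{-3}(D-\kappa)\le D$.
\end{proof}

The pursuit candidates remove the dependence of the error on $\ltar$. Let $x^*\neq0$, and let $x_{\min}$ be the smallest magnitude of its nonzero entries.

\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:robust}, and let $\delta_K<1$ for an integer $K$ with $(1+5\beta)^2\le K\le n$. Suppose that
\[
\|\epsilon\|/\beta\le\ltar<\alpha x_{\min}/(2\beta^2).
\]
Then, in every run and for all large $k$,
\begin{equation}\label{eq:oracle}
\supp x^*\subseteq T^{k+1},\qquad|T^{k+1}|<K,\qquad\|x_p^{k+1}-x^*\|\le\frac{\|\epsilon\|}{\sqrt{1-\delta_K}} .
\end{equation}
In the setting of Theorem~\ref{thm:track}, \eqref{eq:oracle} holds at one of the first $\lceil D/\kappa\rceil$ iterations with $\lambda_k=\ltar$.
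\end{theorem}

\begin{proof}
Consider an iteration with $\lambda_k=\ltar=:\lambda$ and $\|\xi^{k+1}\|\le\alpha\lambda/2$. All large $k$ qualify, by Proposition~\ref{prop:WDY}. In the setting of Theorem~\ref{thm:track} we have $0\le E_\lambda(x^k)\le D$, so \eqref{eq:drop} cannot hold $\lceil D/\kappa\rceil$ times in a row. It remains to prove \eqref{eq:oracle} at such an iteration.

Write $h=h^{k+1}$ and $T=T^{k+1}$. By \eqref{eq:near}, $\|h-x^*\|<x_{\min}$ and $\|Ah-b\|\le3\beta\lambda$. The first bound gives $\supp x^*\subseteq T$. If $J\subseteq T$ had $K$ elements, then
\[
\lambda(\sqrt K-1)\le\lambda\bigl\|(\sign h-h/\|h\|)_J\bigr\|=\bigl\|\xi^{k+1}_J-A_J^\top(Ah-b)\bigr\|\le\tfrac12\alpha\lambda+3\sqrt2\,\beta\lambda .
\]
Since $\alpha\le\beta\|Ae_1\|\le\sqrt2\beta$, the right side is less than $5\beta\lambda$, a contradiction. Thus $|T|<K\le m$. The pursuit step is carried out, and $x_p^{k+1}-x^*=A_T^\dagger\epsilon$ with $\|A_T^\dagger\|\le(1-\delta_K)^{-1/2}$.
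\end{proof}

\begin{remark}
Take $\delta=1/3$ in Proposition~\ref{prop:rip}. Then $\alpha$ and $\beta$ are of order $\sqrt s$, $D$ is bounded, and $\kappa$ is of order $v$, all with absolute constants. Hence there is an absolute integer $C$ such that, if $\delta_{Cs}\le1/3$ and $x_{\min}\ge C\|\epsilon\|$, suitable parameters give \eqref{eq:oracle} within $O(v^{-1}\log(2+\|b\|/x_{\min}))$ iterations from $x^0=0$. For $\epsilon=0$ this is exact recovery.

The local bound of \cite{WDY} has $\delta_s$ in place of $\delta_K$ and concerns an accepted candidate. Our bound holds whether or not the candidate is accepted. This form is unavoidable for large $k$: if $\epsilon=0$ and $R(x^*)>0$, then $x^*$ is not critical by \eqref{eq:sub}, so it cannot be the limit of the iterates.
\end{remark}

\section{Examples attaining the slow rates}\label{sec:ex}

\subsection{Order $k^{-1/2}$ from the zero starting point}

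Let
\[
A=\begin{pmatrix}1&1\\2^{-1/2}&-2^{-1/2}\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\0\end{pmatrix},\qquad b_1=1+2^{-1/2}.
\]
Take $x^0=0$, $\ltar=1$, and any $\lambda_0\ge2$, $\gamma\in(0,1)$ and $v\in(0,1/2)$. The argument below is unchanged if zero rows and columns are appended, so it also covers underdetermined instances with a pursuit step at every iteration.

Put $u=(x_1+x_2)/\sqrt2$ and $t=(x_1-x_2)/\sqrt2$. Then
\[
F(x)\ge\tfrac12(u-1)^2+\tfrac12(\|x\|-1)^2+\tfrac12b_1^2-1,
\]
with equality on the nonnegative quadrant. So $\hat x=(1,1)/\sqrt2$ is the unique global minimizer.

The first iteration gives $h^1=vb_1e_1$ and $x^1=\frac23b_1e_1$, with objective value $b_1^2/6<1/2$. The pursuit candidate on $\{1,2\}$ is $\frac12b_1(1,1)$. It has $R=1/2$ and is therefore always rejected. The gradient step maps $(u,t)$ to $((1-2v)u+\sqrt2\,vb_1,\ (1-v)t)$. Hence it preserves the cone $\{x_1>|x_2|\}=\{u>0,\ t>0\}$, as do thresholding and pursuit on $\{1\}$. All $x^k$ with $k\ge1$ lie in this cone.

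The limit is a critical point in the closed cone, and it is nonzero because $F(0)>1/2$. If $x_2<0$, then $(\partial_1-\partial_2)F=(x_1-x_2)(1-1/\|x\|)+2>0$. If $x_2=0$, criticality in $x_1$ forces $x=\frac23b_1e_1$, where $|\partial_2f|=\frac23b_1>1$. Neither case is critical. If $x_2>0$, the equations
\[
t(1-1/\|x\|)=0,\qquad u-1+u(1-1/\|x\|)=0
\]
force $(u,t)=(1,0)$. Thus $x^k\to\hat x$.

At $\hat x$ we have $\mu=1$, the matrix $M=A^\top A-I$ is singular, $w=\hat x$ and $\chi=2$. The only face is quartic, so case (b) is excluded. For large $k$, the $t$-component of $W(x^{k-1}-x^k)=\nabla F(x^k)$ reads
\[
(v^{-1}-1)(t_{k-1}-t_k)=(1-1/\|x^k\|)\,t_k .
\]
Since $t_k>0$, we get $t_{k-1}/t_k\to1$, which excludes (a). The run is in case (c). In particular, the exponent $3/4$ in Proposition~\ref{prop:KL} cannot be lowered, even at a unique global minimizer.

\subsection{Order $k^{-1}$}

Let $A=\operatorname{diag}(\sqrt6,\sqrt2)$ and $\lambda_0=\ltar=\lambda=3\sqrt2$, and define $b$ by $A^\top b=(\lambda+3,\lambda-1)$. Take $v\in(0,1/6)$ and $x^0=(1,2)$. Consider the set $\mathcal D=\{x_1>0,\ x_2>\max\{1,x_1\}\}$. For $x\in\mathcal D$ and $y=x-(1,1)$,
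\[
\mathcal S_{v\lambda}(x-v\nabla f(x))=(1-3v)(1,1)+\bigl((1-6v)y_1,\ (1-2v)y_2\bigr).
\]
The first entry exceeds $3v$, and the second exceeds both the first and $1-3v$. The rescaling in $\mathcal T_{v\lambda}$ adds more than $v\lambda/\sqrt2=3v$ to the second entry. The support has size $2=m$, so no pursuit takes place. Hence the run stays in $\mathcal D$ and has a limit with positive entries.

A positive critical point has the form $(3/(6-\mu),\,1/(\mu-2))$, where $\tau=1/\mu\in(1/6,1/2)$ satisfies
\[
9(6\tau-1)^{-2}+(1-2\tau)^{-2}=18 .
\]
The left side is strictly convex and attains its minimum $18$ at $\tau=1/3$. Thus $\bar x=(1,1)$, $M=\operatorname{diag}(3,-1)$, $w=(1/3,-1)$ and $\chi=0$. The only face is cubic, so case (c) is excluded.

The linear form $\ell(y)=-w^\top Wy=(v^{-1}-2)y_2-\frac13(v^{-1}-6)y_1$ is positive at all nonzero points of the closed cone $\{y_2\ge\max\{0,y_1\}\}$. Therefore $\ell_k:=\ell(x^k-\bar x)\asymp\|x^k-\bar x\|$. By \eqref{eq:key},
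\[
\ell_{k-1}-\ell_k=-w^\top\nabla F(x^k)=O(\ell_k^2).
\]
So $\ell_{k-1}/\ell_k\to1$, which excludes (a). The run is in case (b).

\section{Conclusion}\label{sec:end}

Every run of ITP-C converges linearly or with exact order $k^{-1}$ or $k^{-1/2}$. The slowest order is attained from the standard starting point, and for fixed data the slow orders require one of finitely many target parameters. Property $(N_s)$ decides whether all runs recover all $s$-sparse signals stably. It also yields a geometric error bound along the continuation and, with a restricted isometry assumption, a global oracle bound.

The necessity of $(N_s)$ uses an unfavorable starting point. It remains open whether a weaker condition suffices when the method starts at zero and the continuation is slow.

\end{document}
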